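\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Open-Loop and Feedback Equilibrium Strategies for Socially Concave
Influence Maximization Games Over Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game in which $m$ players spend limited budgets on $n$ individuals
during $K$ campaigns, while opinions follow the DeGroot model between campaigns.
Etesami proved that, for increasing convex utilities with a concave weighted
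total payoff, averaged no-regret play approaches open-loop equilibrium. He asked
for an efficient algorithm for feedback equilibria. Keeping the concave total
payoff, we show that i) convexity in the logarithms of the opinions suffices,
and if initial opinions and marginal utilities are bounded away from zero, the
equilibrium is unique and no-regret play itself converges to it in time-averaged
squared distance, ii) for utilities linear in opinions with convex costs, an
uncoupled rule reaches error $O(mK^2\log T/T)$ relative to the total valuation
after $T$ rounds, whatever the network, its size and the budgets, and iii) in the
constant-sum game with common linear valuations, approximate feedback equilibria
are efficiently computable for two players, whereas for three players, two
campaigns and a small constant error, pure ones may not exist and are NP-hard to
compute when they do.
\end{abstract}

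\section{Introduction}
Firms and political parties that advertise on a social network must decide whom
to target and when. An opinion changed today spreads to other individuals and
alters what a competitor will find profitable tomorrow. Two computational
questions follow. How much work is needed to find equilibrium spending plans on
a very large network? And does the problem remain tractable when the advertisers
(players) may revise their plans after each campaign?

Much of the literature, including the seed selection problem \cite{kkt}, deals
with a single campaign. For divisible budgets and DeGroot dynamics
\cite{degroot}, the static duopoly has a unique equilibrium \cite{varma18}.
Christia et al.\ \cite{christia} prove existence, uniqueness under mild
assumptions, and polynomial-time computability for a static multiplayer game.
Varma et al.\ \cite{varma19} introduce a two-player multistage model and analyze
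particular strategies in it. Bastopcu et al.\ \cite{bastopcu} obtain uniqueness
and approximate closed-loop equilibria when opinions are drawn afresh at every
campaign, so that investments do not carry over.

General tools for learning in games also apply. Smooth socially concave games
\cite{evendar} are monotone \cite{gemp,bravo}, so rates of order $1/T$ are
available for averages \cite{nemirovski} and for last iterates \cite{cai}. The
constants in these Euclidean bounds involve a Lipschitz constant times a squared
diameter. With one campaign, $n$ individuals of value $1/n$, and budgets of order
$n$, this product has order $n$. The bounds for logarithmic regularizers in
\cite{farina} also grow with the dimension.

The closest work is that of Etesami \cite{etesami}, whose model we adopt. His
main theorem \cite[Theorem 2]{etesami} assumes twice differentiable stage
utilities that are increasing and convex in the opinions, and a concave weighted
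sum of payoffs. It gives an open-loop equilibrium and convergence of averaged
no-regret play. Efficient computation of feedback equilibria is left open there.
We improve that theorem in three ways. Theorem~\ref{thm:general} weakens its
hypotheses and, under a positivity condition, adds uniqueness and convergence of
the actual play. Theorem~\ref{thm:rate} gives, for linear valuations and convex
costs, a rate that does not depend on the network or the budgets.
Theorems~\ref{thm:two} and~\ref{thm:hard} answer the open question. Efficient
computation extends to feedback equilibria in the two-player constant-sum linear
game. Unless $\mathrm{P}=\mathrm{NP}$, it does not extend once we add either
linear costs or a third player, even one with no budget.

Our learning rule is mirror prox \cite{nemirovski}, analyzed through the relative
Lipschitz condition of \cite{cst}. Its new ingredients are a logarithmic
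regularizer weighted by centralities and a proof that the condition holds with
constant $8K$. The step from open-loop to feedback saddle points in
Theorem~\ref{thm:two} is a classical idea for deterministic zero-sum games
\cite{basar}, and only the complexity bound there is new.

Section~\ref{sec:model} describes the game. Sections~\ref{sec:open}
and~\ref{sec:feedback} treat open-loop and feedback strategies, respectively.
Section~\ref{sec:end} concludes, and Appendix~I contains the auxiliary lemmas.

\section{Influence Maximization Game}\label{sec:model}
There are $n$ individuals, $m\ge2$ players, campaign times $0\le t_1<\dots<t_K$,
and a final time $t_{K+1}\ge t_K$. Between campaigns the opinions obey
$\dot x=-Lx$, where $L=I-A_{\mathcal G}$ and $A_{\mathcal G}$ is a stochastic
matrix. Since $e^{-Lt}=e^{-t}e^{tA_{\mathcal G}}$, the matrix
$A_k:=e^{-L(t_{k+1}-t_k)}$ is stochastic, with diagonal entries at least
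$e^{-t_{K+1}}$.

Let $x_{ij}(k)$ and $y_{ij}(k)$ be the opinion of individual $i$ about player $j$
just before and just after campaign $k$. The matrix $x(1)\in[0,1]^{n\times m}$ is
given. If player $j$ invests $b_{ij}(k)$ in individual $i$, then
\begin{equation}\label{eq:dyn}
y_{ij}(k)=\frac{x_{ij}(k)+b_{ij}(k)}{S_i(k)},\qquad
S_i(k)=1+\sum_{l=1}^m b_{il}(k),\qquad x_j(k+1)=A_ky_j(k).
\end{equation}
Player $j$ chooses a plan in
$\C_j=\{b_j\in\mathbb R_+^{nK}:\one^\top b_j\le\beta_j\}$ and receives
\[
U_j(b)=\sum_{k=1}^{K+1}u_j(x_j(k),b_j(k),k),\qquad b_j(K+1):=0.
\]
We absorb into $u_j$ both the factor $1/(K+1)$ and the positive weights
$\lambda_j$ of \cite{etesami}. The concavity assumption of that paper then reads
\begin{equation}\label{eq:SC}
\textstyle\sum_jU_j\ \text{ is concave on }\ \C:=\prod_j\C_j .
\end{equation}
We measure errors with the Nikaido--Isoda function \cite{ni},
\[
\Psi(z,b)=\sum_j\big[U_j(z_j,b_{-j})-U_j(b)\big],\qquad
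\Gap(b)=\max_{z\in\C}\Psi(z,b).
\]
Thus $\Gap(b)$ is the sum of the players' best deviation gains, and $b$ is an
\emph{open-loop equilibrium} if $\Gap(b)=0$. The regret of player $j$ along
$b^1,\dots,b^T$ is
$\mathcal R_j(T)=\max_{z_j}\sum_\tau[U_j(z_j,b^\tau_{-j})-U_j(b^\tau)]$, so that
\begin{equation}\label{eq:regret}
\sum_j\mathcal R_j(T)=\max_{z\in\C}\sum_{\tau=1}^T\Psi(z,b^\tau).
\end{equation}
We write $\bar b=\frac1T\sum_\tau b^\tau$.

\begin{definition}
The game is \emph{linear} if
$U_j=\sum_{k=2}^{K+1}\rho_j(k)^\top x_j(k)-c_j(b_j)$, where $\rho_j(k)\ge0$ and
$c_j$ is a sum of continuous convex stage costs. Put
$\rho_i(k)=\max_j\rho_{ij}(k)$. The \emph{total valuation} is
$R=\sum_{i,k}\rho_i(k)$, which we assume positive. A \emph{share game} is a
linear game with common valuations $\rho_j(k)=\rho(k)$, no costs, and rows of
$x(1)$ that sum to one.
\end{definition}
In a share game $\sum_jU_j=R$, so \eqref{eq:SC} holds.

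\begin{definition}
Suppose that in a linear game the players observe all earlier investments before
each campaign, and may randomize. A strategy profile is an
\emph{$\epsilon$-feedback equilibrium} if, after every history, no player can gain
more than $\epsilon R$ in expectation by changing its continuation strategy.
\end{definition}
Our positive result uses pure \emph{Markov} strategies, which depend only on $k$,
the current opinions and the remaining budgets. Our negative results also cover
strategies that depend on the whole history.

\section{Open-Loop Equilibrium Strategies}\label{sec:open}
We begin with general utilities. Products, quotients and roots of vectors are
taken entrywise.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:SC}. Let each $u_j(\cdot,\cdot,k)$ be continuous and
nondecreasing in its first argument, with
\begin{equation}\label{eq:geo}
u_j(\sqrt{xx'},b,k)\le\tfrac12u_j(x,b,k)+\tfrac12u_j(x',b,k).
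\end{equation}
\begin{enumerate}
\item[(i)] A pure open-loop equilibrium exists, and every sequence of play
satisfies $\Gap(\bar b)\le\sum_j\mathcal R_j(T)/T$.
\item[(ii)] Suppose also that all entries of $x(1)$ are at least
$\underline x>0$, and that $u_j(x,b,k)-\alpha\one^\top x$ is nondecreasing in $x$
for some $\alpha>0$, all $j$ and all $k\ge2$. Then the equilibrium $b^*$ is
unique, and every sequence of play satisfies
\[
\sum_{\tau=1}^T\|b^\tau-b^*\|^2\le\frac1\mu\sum_j\mathcal R_j(T),\qquad
\mu:=\frac{\alpha\,\underline x\,e^{-t_{K+1}}}{2(1+\sum_j\beta_j)^{K+2}}.
\]
\item[(iii)] If, in addition to (ii), the $U_j$ have Lipschitz gradients, then
projected gradient ascent with a suitable common constant stepsize converges to
$b^*$ geometrically.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:mid} in Appendix~I and \eqref{eq:geo}, the function
$U_j(z_j,\cdot)$ is midpoint convex, hence convex. Therefore
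$U_j=\sum_lU_l-\sum_{l\ne j}U_l$ is concave in $b_j$, and $\Psi$ is concave in $z$
and convex in $b$. By the minimax theorem it has a saddle point $(z^*,b^*)$, and
\[
0\le\Gap(b^*)=\Psi(z^*,b^*)\le\Psi(z^*,z^*)=0.
\]
The bound on $\Gap(\bar b)$ follows from convexity and \eqref{eq:regret}, as in
\cite{evendar}.

(ii) Put $\beta=\sum_j\beta_j$. Fix $z_j$, and let $S,S'$ be the denominators in
\eqref{eq:dyn} under $(z_j,b_{-j})$ and $(z_j,b'_{-j})$. Their entries lie in
$[1,1+\beta]$, so all opinions are at least $\underline x(1+\beta)^{-K}$. Keeping
the last term of Lemma~\ref{lem:mid} and using the bound on the diagonal of $A_k$,
we get
\[
U_j\Big(z_j,\frac{b_{-j}+b'_{-j}}2\Big)\le
\frac{U_j(z_j,b_{-j})+U_j(z_j,b'_{-j})}2
-\frac\mu4\Big\|\sum_{l\ne j}(b_l-b'_l)\Big\|^2 .
\]
For any vectors $\delta_l$ we have
$\sum_j\|\sum_{l\ne j}\delta_l\|^2=(m-2)\|\sum_l\delta_l\|^2+\sum_l\|\delta_l\|^2$.
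Hence $\Psi(z,\cdot)-\mu\|\cdot\|^2$ is convex for every $z$. It follows that
$\Gap$ is strongly convex and has only one zero. Since $b^*$ minimizes
$\Psi(z^*,\cdot)$ with value zero, $\Psi(z^*,b)\ge\mu\|b-b^*\|^2$. Summing over
$b=b^\tau$ and using \eqref{eq:regret} proves the claim.

(iii) Let $G=(\nabla_{b_j}U_j)_j$ be $\Lambda$-Lipschitz, with $\Lambda\ge\mu$.
The gradient of $\Psi(z,\cdot)$ at $z$ is $-G(z)$, so
\[
-\langle G(z),b-z\rangle+\mu\|b-z\|^2\le\Psi(z,b)\le\langle G(b),z-b\rangle .
\]
Thus $\langle G(b)-G(z),b-z\rangle\le-\mu\|b-z\|^2$. With stepsize $\mu/\Lambda^2$,
a projected gradient step multiplies squared distances by at most
$1-\mu^2/\Lambda^2$, and it fixes $b^*$.
\end{proof}

\begin{remark}
Increasing convex functions satisfy \eqref{eq:geo} by the AM--GM inequality, so
part (i) contains \cite[Theorem 2]{etesami}. Condition \eqref{eq:geo} also admits
diminishing returns, such as $\sum_i\sqrt{x_i}$ and $\sum_i\ln(1+x_i)$.
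\end{remark}

The constant $\mu$ can be very small. For linear games we now give a rate with no
such dependence. We index coordinates by $v=(i,k)$, and define centralities by
\[
\pi(K+1)=0,\qquad\pi(k)=A_k^\top\big(\rho(k+1)+\pi(k+1)\big).
\]
Note that $\one^\top\pi(k)\le R$. With $d(r)=r-1-\ln r$, our regularizer and its
Bregman divergence are
\[
\psi(p_j)=-\sum_v\pi_v\ln\Big(\frac1m+p_{vj}\Big),\qquad
\D(p_j,z_j)=\sum_v\pi_v\,d\Big(\frac{1/m+p_{vj}}{1/m+z_{vj}}\Big).
\]
For profiles, $\psi$, $\D$ and $c$ denote sums over the players. Let $g_j$ be the
gradient of $U_j+c_j$ with respect to $b_j$. Player $j$ starts at a minimizer
$z_j^1$ of $c_j+8K\psi$ over $\C_j$, and in round $\tau$ computes
\begin{equation}\label{eq:alg}
\begin{aligned}
b_j^\tau&\in\argmax_{p_j\in\C_j}
\big\{\langle g_j(z^\tau),p_j\rangle-c_j(p_j)-8K\D(p_j,z_j^\tau)\big\},\\
z_j^{\tau+1}&\in\argmax_{p_j\in\C_j}
\big\{\langle g_j(b^\tau),p_j\rangle-c_j(p_j)-8K\D(p_j,z_j^\tau)\big\}.
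\end{aligned}
\end{equation}
Besides $m$, $K$ and $\pi$, a player needs only its own gradient, cost and
budget. Its two gradients take $O(K)$ products of a vector with a matrix $A_k$ or
$A_k^\top$.

\begin{theorem}\label{thm:rate}
In every linear game satisfying \eqref{eq:SC}, the rule \eqref{eq:alg} gives
\[
\Gap(\bar b)\le mR\,\frac{1+8K^2\ln(T+1)}{T}\qquad\text{for all }T\ge1 .
\]
\end{theorem}

\begin{proof}
Write $z,b,z^+$ for $z^\tau,b^\tau,z^{\tau+1}$, and let $p\in\C$. The optimality
conditions for \eqref{eq:alg} give the usual three-point inequalities
\begin{align*}
\langle g(z),z^+-b\rangle-c(z^+)+c(b)&\le8K[\D(z^+,z)-\D(z^+,b)-\D(b,z)],\\
\langle g(b),p-z^+\rangle-c(p)+c(z^+)&\le8K[\D(p,z)-\D(p,z^+)-\D(z^+,z)].
\end{align*}
By Lemma~\ref{lem:lip},
$\langle g(b)-g(z),z^+-b\rangle\le8K[\D(b,z)+\D(z^+,b)]$. By Lemma~\ref{lem:mid},
$U_j+c_j$ is concave in $b_j$. Adding the three inequalities therefore gives
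\[
\Psi(p,b)\le\langle g(b),p-b\rangle-c(p)+c(b)\le8K[\D(p,z)-\D(p,z^+)].
\]
Let $\Phi(p)=\sum_\tau\Psi(p,b^\tau)$. Telescoping and the optimality of $z^1$
yield
\begin{equation}\label{eq:tele}
\Phi(p)\le8K\D(p,z^1)\le c(p)-c(z^1)+8K[\psi(p)-\psi(z^1)].
\end{equation}
Given $\hat p\in\C$, take $p=(T\hat p+z^1)/(T+1)$. Then
\[
\psi(p)-\psi(z^1)\le mKR\ln(T+1),\qquad
c(p)-c(z^1)\le\tfrac T{T+1}[c(\hat p)-c(z^1)].
\]
Since $\Phi$ is concave and $0\le U_j+c_j\le R$, we also have
\[
\Phi(\hat p)-\Phi(p)\le\frac{\Phi(\hat p)-\Phi(z^1)}{T+1}
\le\frac T{T+1}\big[mR-c(\hat p)+c(z^1)\big].
\]
When this is added to \eqref{eq:tele} the costs cancel, leaving
$\Phi(\hat p)\le mR+8mK^2R\ln(T+1)$. Now apply \eqref{eq:regret} and
Theorem~\ref{thm:general}(i).
\end{proof}

\section{Feedback Equilibrium Strategies}\label{sec:feedback}
We first treat the case in which efficient computation survives feedback.

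\begin{theorem}\label{thm:two}
Every two-player share game has an exact feedback equilibrium in pure Markov
strategies. For $0<\epsilon\le\frac12$, it has a pure Markov $\epsilon$-feedback
equilibrium whose actions at any state are computed by
$O(K^3\epsilon^{-1}\log(K/\epsilon))$ rounds of \eqref{eq:alg}.
\end{theorem}

\begin{proof}
The game that remains at a state $s$ is again a constant-sum game of the same
form. Let $V(s)$ be its open-loop value for player~1. At $s$, let the players
compute a profile $b$ of this game with $\Gap(b)\le\eta$, and carry out its first
campaign.

The plan $b_1$ earns at least $V(s)-\eta$ against every plan of player~2. Whatever
player~2 does now, the tail of $b_1$ is feasible at the next state $s'$, where it
guarantees at most $V(s')$. Hence the reward of this step plus $V(s')$ is at least
$V(s)-\eta$. By induction, player~1 secures $V(s)-K\eta$ against every strategy.
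In the same way, player~2 holds player~1 to at most $V(s)+K\eta$. No deviation can
then gain more than $2K\eta$. Take $\eta=0$, or take $\eta=\epsilon R/(2K)$ and
use Theorem~\ref{thm:rate}.
\end{proof}

Next we consider two neighboring classes, both with $K=2$:
\begin{enumerate}
\item[(a)] two-player linear games with common valuations, costs
$c_j(b_j)=\one^\top b_j$, and rows of $x(1)$ that sum to at most one;
\item[(b)] three-player share games in which the third player has no budget.
\end{enumerate}
Both satisfy \eqref{eq:SC}. In class (a) this holds because the unassigned
opinion $\one-x_1(k)-x_2(k)$ is convex in $b$, by Lemma~\ref{lem:mid} with $f=0$.
Thus Theorem~\ref{thm:rate} finds their open-loop equilibria to error
$\epsilon R$ in a number of rounds that depends only on $\epsilon$.

\begin{theorem}\label{thm:hard}
For each of the classes (a) and (b) there is an absolute constant $\epsilon>0$
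such that:
\begin{enumerate}
\item[(i)] Some game in the class has no pure $\epsilon$-feedback equilibrium.
\item[(ii)] Computing the first-campaign investments of a pure
$\epsilon$-feedback equilibrium is NP-hard, even for games guaranteed to have one.
Sampling those of a randomized $\epsilon$-feedback equilibrium in polynomial time
is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

The proof exploits a convex kink in a player's continuation value, located where
that player stops investing in an individual. We use the following consequence of
\cite{berman,almss}: for some $\epsilon_0>0$, it is NP-hard to approximate the
maximum independent set within a factor $1-\epsilon_0$ in graphs of maximum degree
three.

\begin{proof}
Throughout, $D$ is a large integer, $\sigma=1/D$, and the constants in $O(\cdot)$
are absolute and independent of $D$.

\emph{Step 1: the network.} A \emph{pattern} consists of $N$ \emph{controls},
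divided into sets $\mathcal N_1,\mathcal N_2$ owned by players 1 and 2, and a list
of \emph{contests}. A contest $\ell$ is a set of one or two controls, with a
threshold $\theta_\ell\in[0,1]$ and one of two types:
\[
\text{A: } w_\ell=\tfrac95,\ \gamma_\ell=1,\
x^\circ_\ell=(\tfrac25,\tfrac15,\tfrac25);\qquad
\text{B: } w_\ell=\tfrac32,\ \gamma_\ell=\tfrac32,\
x^\circ_\ell=(\tfrac23,\tfrac13,0).
\]
Each control lies in at most four contests, so there are at most $4N$ contests.

We turn a pattern into a game. Opinions lie in the probability simplex of
$\mathbb R^3$, and the third coordinate is unassigned in class (a). An individual
is \emph{stubborn} if it listens only to itself.
\begin{itemize}
\item A control $u\in\mathcal N_j$ is a stubborn individual who initially supports
player $3-j$ fully. Its valuation is
$\rho_u(2)=1-\sigma\sum_{\ell\ni u}\gamma_\ell$.
\item A contest $\ell$ is an individual with $\rho_\ell(3)=w_\ell$. It listens with
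equal weights to $D-1$ stubborn individuals, namely its controls and some private
\emph{fillers}.
\item In class (b) there are also $M$ \emph{reserves}, each with valuation
$\rho_i(3)=1$ and each listening equally to $D-1$ private stubborn fillers. The
reserves and their fillers initially support player 3 fully.
\end{itemize}
All other valuations are zero, and $\beta_1=\beta_2=\beta:=200N$. Until Step 5 we
take $t_1=0$ and $t_2=t_3=\ln D$. Then $A_2=I$, and the opinion of a contest or
reserve before campaign 2 is the plain average of $D$ opinions after campaign 1:
its own and those of its sources. We give $\ell$ and its fillers the common
initial opinion for which, without any investment,
$x_\ell(2)=x^\circ_\ell-\frac{\sigma^2\theta_\ell}{16}(1,-1,0)$. This opinion lies
in the simplex when $D$ is large.

\emph{Step 2: reduction to the first campaign.} Call a first-campaign profile $a$
\emph{clean} if each player invests only in its own controls, and at most $1$ in
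each. For clean $a$ and $j=1,2$ define
\[
F_j(a)=\sum_u\rho_u(2)x_{uj}(2)-\one^\top a_j+\sum_\ell V_j(w_\ell,x_\ell(2)),
\]
where $V_j$ is the equilibrium payoff of the single contest in
Lemma~\ref{lem:contest}. The clean part $\bar a$ of an arbitrary $a$ is obtained
by capping investments in own controls at $1$ and deleting all others. Put
$s_j=\one^\top(a_j-\bar a_j)$ and $s=s_1+s_2$. Let $W_j(a)$ be the expected total
payoff of player $j$ given $a$, reduced by the constant $\beta$ in class (b).

Lemma~\ref{lem:reduce} provides, for each $\delta>0$, a number
$\nu(\delta)\in(0,\delta]$ with the following property. If $M\ge N/\nu(\delta)$
and no player can gain more than $\nu(\delta)N$ in the second campaign after $a$,
then
\begin{equation}\label{eq:reduce}
|W_j(a)-F_j(\bar a)+s_j|\le s/3+\delta N,\qquad j=1,2 .
\end{equation}
Let $\nu_1=\nu(\sigma^3)$ and $M\ge N/\nu_1$. Consider strategies in which no
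deviation after any history gains more than $\nu_1N$, and let $a$ be their
(possibly random) first-campaign profile. Let $\hat a$ be clean. If player $j$
changes only its first action to $\hat a_j$, then \eqref{eq:reduce} gives
\[
\E F_j(\hat a_j,\bar a_{-j})-\tfrac13\E s_{3-j}
\le\E F_j(\bar a)-\E s_j+\tfrac13\E s+3\sigma^3N .
\]
The terms in $s_1,s_2$ cancel when we add over $j=1,2$. Hence
\begin{equation}\label{eq:first}
\sum_{j=1}^2\E\big[F_j(\hat a_j,\bar a_{-j})-F_j(\bar a)\big]\le6\sigma^3N .
\end{equation}

\emph{Step 3: a limit game.} A clean investment $a_u$ buys the share
$p_u=a_u/(1+a_u)\le\frac12$ at the price $p_u/(1-p_u)$. Set
\[
P_u=\frac{16p_u}\sigma,\qquad
\xi_\ell=\sum_{u\in\ell\cap\mathcal N_1}P_u-\sum_{u\in\ell\cap\mathcal N_2}P_u-\theta_\ell .
\]
Then $x_\ell(2)=x^\circ_\ell+h_\ell(1,-1,0)$, where $h_\ell=\sigma^2\xi_\ell/16$
and $|h_\ell|\le2\sigma$. Insert the expansions of Lemma~\ref{lem:contest}(ii)
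into $F_j$. By the choice of $\rho_u(2)$, the terms linear in an own share $p_u$
add up to $p_u$, and together with the price they give $-p_u^2/(1-p_u)$. So, up to
a term that does not depend on the action of player $j$,
\[
\frac{256}{\sigma^2}F_j=G_j(P)-\sum_{u\in\mathcal N_j}\frac{p_uP_u^2}{1-p_u}
+O\big(\sigma^2(\|P\|^2+N)\big),
\]
where $\xi^+=\max\{\xi,0\}$ and
\[
G_1=-\sum_{u\in\mathcal N_1}P_u^2+2\sum_{\ell\text{ of type A}}\xi_\ell^+
-12\sum_{\ell\text{ of type B}}\xi_\ell^+,\qquad
G_2=-\sum_{u\in\mathcal N_2}P_u^2-8\sum_{\ell\text{ of type A}}\xi_\ell^+ .
\]
Let $P$ correspond to $\bar a$, and put
$\Gamma(\hat P,P)=\sum_j[G_j(\hat P_j,P_{-j})-G_j(P)]$ for $\hat P\in[0,4]^N$. The
sum subtracted from $G_j$ is nonnegative at $P$ and is $O(\sigma N)$ at $\hat P$.
Therefore \eqref{eq:first} gives
$\E\Gamma(\hat P,P)\le O(\sigma N+\sigma^2\E\|P\|^2)$. Also
\[
\Gamma(0,P)\ge\|P\|^2-O(\|P\|_1)\ge\tfrac12\|P\|^2-O(N),
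\]
so $\E\|P\|^2=O(N)$ when $\sigma$ is small. We conclude that, for an absolute
constant $C$,
\begin{equation}\label{eq:limit}
\E\,\Gamma(\hat P,P)\le C\sigma N\qquad\text{for all }\hat P\in[0,4]^N .
\end{equation}

\emph{Step 4: two patterns.} For part (i), give each player one control, and join
the two in a single contest of type A with threshold $0$. Then
\[
G_1=-P_1^2+2(P_1-P_2)^+,\qquad G_2=-P_2^2-8(P_1-P_2)^+ .
\]
On $\mathbb R_+$, the best responses of player 1 are $1$ if $P_2<\frac12$, $0$ if
$P_2>\frac12$, and both if $P_2=\frac12$. The best response of player 2 is
$\min\{P_1,4\}$. These all lie in $[0,4]$, and no pair consists of mutual best
responses. So the continuous function $P\mapsto\max_{\hat P}\Gamma(\hat P,P)$ is
positive on $\mathbb R^2_+$. It tends to infinity with $\|P\|$, and hence has a
positive minimum. For small $\sigma$, no deterministic $P$ satisfies
\eqref{eq:limit}.

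For part (ii), let $H$ be a graph with $N$ vertices and maximum degree three.
Every vertex $u$ is a control of player 1, and has a contest $\{u\}$ of type A
with threshold $\frac{15}{32}$. Every edge is a contest of type B with threshold
$1$. Player 2 has no controls. Then
\[
G_1(P)=\sum_u\max\Big\{-P_u^2,\ \frac1{16}-(P_u-1)^2\Big\}
-12\sum_{uv\in E(H)}(P_u+P_v-1)^+ .
\]
Let $J=\{u:P_u>\frac34\}$. Delete one endpoint of each edge inside $J$ to obtain
an independent set $I$. A vertex term is at most $\frac1{16}$ on $J$ and at most
$0$ elsewhere, and each edge inside $J$ costs at least $6$. Thus
$G_1(P)\le|I|/16$. The indicator $\hat P$ of a maximum independent set has
$G_1(\hat P)=\mathrm{opt}(H)/16$, and $\mathrm{opt}(H)\ge N/4$. By
\eqref{eq:limit},
\[
\E|I|\ge(1-64C\sigma)\,\mathrm{opt}(H).
\]
Fix $D$ so large that all the preceding requirements hold and
$128C\sigma<\epsilon_0$. Then $I$ is a $(1-\epsilon_0)$-approximation. This holds
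always for pure strategies, and with probability at least $\frac12$ in general, by
Markov's inequality.

\emph{Step 5: the constants and the guarantee.} Let $M$ be a fixed integer
multiple of $N$ that is at least $9N$, $N/\nu_1$ and $N/\nu(\nu_1/200)$. The
network then has $O(N)$ individuals, as $D$ is now fixed. We have $R\in[N/2,9N]$
in class (a) and $R\in[M,2M]$ in class (b). So each class has an absolute constant
$\epsilon$ with
\[
\nu_1N/36\le\epsilon R\le\nu_1N/2 .
\]
In particular, Steps 2--4 apply to every $2\epsilon$-feedback equilibrium.

The game built from $H$ has a pure $\frac\epsilon2$-feedback equilibrium. Indeed,
after each first campaign let the players use an exact pure equilibrium, which
exists by Theorem~\ref{thm:general}(i). In the first campaign let player 2 invest
nothing, and let player 1 maximize $F_1$ over clean actions. A deviation by player
$j$ has $s=s_j$. By \eqref{eq:reduce} with $\delta=\nu_1/200$, it gains at most
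$\nu_1N/100\le\epsilon R/2$.

Finally, $\|e^{-Lt}-e^{-Lt'}\|_\infty\le2|t-t'|$ for $t,t'\ge0$. We may therefore
replace $t_2,t_3$ by fixed rationals $t_2<t_3$ so that every payoff changes by at
most $\epsilon R/4$, and every deviation gain by at most $\epsilon R/2$. The new
games have rational data. Their $\epsilon$-feedback equilibria are
$2\epsilon$-feedback equilibria of the old games, and those built from a graph
have a pure $\epsilon$-feedback equilibrium. This proves both parts.
\end{proof}

\section{Conclusions}\label{sec:end}
For socially concave influence games, we proved uniqueness and convergence of
no-regret play under a positivity condition, and a learning rate for linear games
that is free of the network and the budgets. In share games, feedback equilibria
are tractable with two players and NP-hard to approximate with three. The constant
$\epsilon$ in the hardness result is very small, and we do not know the best
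error achievable in polynomial time. We also do not know whether the factor $K^2$
in Theorem~\ref{thm:rate} is necessary.

\begin{thebibliography}{99}\small
\bibitem{kkt} D.~Kempe, J.~Kleinberg, and \'E.~Tardos, ``Maximizing the spread of
influence through a social network,'' in \emph{Proc. ACM SIGKDD}, 2003,
pp.~137--146.
\bibitem{degroot} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist.
Assoc.}, vol.~69, pp.~118--121, 1974.
\bibitem{varma18} V.~S. Varma, I.-C. Mor\u arescu, S.~Lasaulce, and S.~Martin,
``Marketing resource allocation in duopolies over social networks,'' \emph{IEEE
Control Syst. Lett.}, vol.~2, pp.~593--598, 2018.
\bibitem{christia} F.~Christia et al., ``Scalable equilibrium computation in
multi-agent influence games on networks,'' in \emph{Proc. AAAI}, 2021,
pp.~5277--5285.
\bibitem{varma19} V.~S. Varma, S.~Lasaulce, J.~Mounthanyvong, and I.-C.
Mor\u arescu, ``Allocating marketing resources over social networks: A long-term
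analysis,'' \emph{IEEE Control Syst. Lett.}, vol.~3, pp.~1002--1007, 2019.
\bibitem{bastopcu} M.~Bastopcu, S.~R. Etesami, and T.~Ba\c sar, ``Online and
offline dynamic influence maximization games over social networks,''
arXiv:2309.14317, 2023.
\bibitem{evendar} E.~Even-Dar, Y.~Mansour, and U.~Nadav, ``On the convergence of
regret minimization dynamics in concave games,'' in \emph{Proc. STOC}, 2009,
pp.~523--532.
\bibitem{gemp} I.~Gemp and S.~Mahadevan, ``Online monotone games,''
arXiv:1710.07328, 2017.
\bibitem{bravo} M.~Bravo, D.~S. Leslie, and P.~Mertikopoulos, ``Bandit learning in
concave $N$-person games,'' arXiv:1810.01925, 2018.
\bibitem{nemirovski} A.~Nemirovski, ``Prox-method with rate of convergence
$O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators
and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol.~15,
pp.~229--251, 2004.
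\bibitem{cai} Y.~Cai and W.~Zheng, ``Doubly optimal no-regret learning in monotone
games,'' arXiv:2301.13120, 2023.
\bibitem{farina} G.~Farina, I.~Anagnostides, H.~Luo, C.-W. Lee, C.~Kroer, and
T.~Sandholm, ``Near-optimal no-regret learning dynamics for general convex
games,'' arXiv:2206.08742, 2022.
\bibitem{etesami} S.~R. Etesami, ``Open-loop equilibrium strategies for dynamic
influence maximization game over social networks,'' arXiv:2107.05138, 2021.
\bibitem{cst} M.~B. Cohen, A.~Sidford, and K.~Tian, ``Relative Lipschitzness in
extragradient methods and a direct recipe for acceleration,'' arXiv:2011.06572,
2020.
\bibitem{basar} T.~Ba\c sar and G.~J. Olsder, \emph{Dynamic Noncooperative Game
Theory}, 2nd ed. SIAM, 1999.
\bibitem{ni} H.~Nikaid\^o and K.~Isoda, ``Note on non-cooperative convex games,''
\emph{Pacific J. Math.}, vol.~5, pp.~807--815, 1955.
\bibitem{berman} P.~Berman and T.~Fujito, ``On approximation properties of the
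independent set problem for low degree graphs,'' \emph{Theory Comput. Syst.},
vol.~32, pp.~115--132, 1999.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof
verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45,
pp.~501--555, 1998.
\end{thebibliography}

\section*{Appendix I}
Lemmas~\ref{lem:mid} and~\ref{lem:lip} support Section~\ref{sec:open}, and
Lemmas~\ref{lem:contest} and~\ref{lem:reduce} support Theorem~\ref{thm:hard}. The
first is a quantitative form of the logarithmic convexity behind
\cite[Lemma 1]{etesami}.

\begin{lemma}\label{lem:mid}
Fix nonnegative vectors $x(1),f(1),\dots,f(K)$. For positive $S$, let
$y(k)=(x(k)+f(k))/S(k)$ and $x(k+1)=A_ky(k)$. Let $(x,y)$, $(x',y')$ and
$(\tilde x,\tilde y)$ correspond to $S$, $S'$ and $(S+S')/2$, and put
$\zeta=(S-S')/(S+S')$. Then
\[
\tilde x(k+1)\le\sqrt{x(k+1)x'(k+1)}
-\tfrac12A_k\big(\zeta(k)^2\sqrt{y(k)y'(k)}\big).
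\]
In particular, under \eqref{eq:dyn}, $x_j(k)$ is convex in $b_{-j}$ and concave in
$b_j$.
\end{lemma}

\begin{proof}
By induction $\tilde x(k)\le\sqrt{x(k)x'(k)}$. Dropping the index $k$, the
Cauchy--Schwarz inequality gives $\tilde x+f\le\sqrt{(x+f)(x'+f)}$. Since
$2\sqrt{SS'}/(S+S')=\sqrt{1-\zeta^2}\le1-\zeta^2/2$, we get
$\tilde y\le(1-\zeta^2/2)\sqrt{yy'}$. Now apply $A_k$ and use
$A_k\sqrt{yy'}\le\sqrt{(A_ky)(A_ky')}$. For the last claim, $x_j$ obeys this
recursion with $f=b_j$, and $\one-x_j$ obeys it with $f=\sum_{l\ne j}b_l$.
\end{proof}

\begin{lemma}\label{lem:lip}
In a linear game, all $z,b,p\in\C$ satisfy
\[
\langle g(b)-g(z),p-b\rangle\le8K\,[\D(b,z)+\D(p,b)].
\]
\end{lemma}

\begin{proof}
We use the standard representation of averaging by a backward random walk. Start
at $(i,\kappa)$ with probability $\rho_i(\kappa)/R$. Move from $(i',k+1)$ to
$(i'',k)$ with probability $(A_k)_{i'i''}$, until time $1$ is reached. Let
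$\mathcal P$ be the set of pairs visited after the start. Then $|\mathcal P|\le K$
and $\Pr(v\in\mathcal P)=\pi_v/R$. If $\pi_v=0$ then $g_{vj}=0$, and we ignore
such $v$.

Put $a_{vj}=1/m+b_{vj}$ and $q_{vj}=a_{vj}/S_v$, so that $\sum_jq_{vj}=1$.
Differentiating \eqref{eq:dyn} gives
\[
\varphi_{vj}:=\frac{g_{vj}a_{vj}}{\pi_v}=\omega_{vj}(1-y_{vj})q_{vj},\qquad
\omega_{vj}=\E\Big[\frac{\rho_{ij}(\kappa)}{\rho_i(\kappa)}
\prod_{v'\in\mathcal P\text{ later than }v}\frac1{S_{v'}}\ \Big|\ v\in\mathcal P\Big].
\]
Here ``later'' means having a larger time index. All three factors of
$\varphi_{vj}$ lie in $[0,1]$.

Let $\Delta$ denote the value at $b$ minus the value at $z$, and define
\[
s_{vj}=\frac{a_{vj}(b)}{a_{vj}(z)},\qquad r_{vj}=\frac{a_{vj}(p)}{a_{vj}(b)},\qquad
\theta_v=\max_j|\ln s_{vj}|,\qquad e_v=\min\{1,\theta_v\}.
\]
Move $\ln a$ linearly from $z$ to $b$ in unit time. Along the way
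$|\dot a_{vj}|\le\theta_va_{vj}$ and $|\dot S_v|\le\theta_vS_v$. Integrating, and
using the trivial bounds when $\theta_v>1$, we obtain
\[
|\Delta(1/S_v)|\le e_v,\qquad\sum_j|\Delta q_{vj}|\le2e_v,\qquad
|\Delta y_{vj}|\le|\Delta x_{vj}|+2e_v .
\]
Condition on $v\in\mathcal P$. The first bound shows that $|\Delta\omega_{vj}|$ is
at most the expected sum of $e_{v'}$ over the part of $\mathcal P$ later than $v$.
Unrolling the third shows that $|\Delta y_{vj}|$ is at most twice the expected sum
over the rest of $\mathcal P$. With $Z=\sum_{v'\in\mathcal P}e_{v'}$, it follows
that
\[
\sum_j|\Delta\varphi_{vj}|\le2\,\E[Z\mid v\in\mathcal P]+2e_v
\le4\,\E[Z\mid v\in\mathcal P].
\]
By Jensen's inequality and $|\mathcal P|\le K$,
\begin{equation}\label{eq:phi}
\sum_{v,j}\pi_v(\Delta\varphi_{vj})^2\le16RK\,\E Z^2
\le16K^2\sum_v\pi_ve_v^2\le48K^2\D(b,z).
\end{equation}
The last step uses $\min\{1,\ln^2s\}\le3d(s)$. This holds because $d(e^t)/t^2$ is
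increasing, $d(e^{-1})>1/3$, and $d$ is decreasing on $(0,1]$.

For $r,s>0$ we have $d(r)+d(s)-(1-s)(r-1)=d(rs)\ge0$. Taking $s=1-t$ with
$|t|\le\frac12$ gives $t(r-1)\le d(r)+t^2$. Apply this with
$t=\Delta\varphi/(7K)$. The $(v,j)$ term of $\langle g(b)-g(z),p-b\rangle$,
divided by $\pi_v$, is then
\[
\Delta\varphi\,(r-1)+\varphi(z)(1-s)(r-1)
\le7Kd(r)+\frac{(\Delta\varphi)^2}{7K}+d(r)+d(s).
\]
Sum with the weights $\pi_v$, and use \eqref{eq:phi} and $7K+1\le8K$.
\end{proof}

The equilibrium in the next lemma is computed in \cite[Lemma 1]{varma19} for the
case $x_3=0$.

\begin{lemma}\label{lem:contest}
Let $w\in\{\frac95,\frac32\}$, and let $x$ lie in the probability simplex of
$\mathbb R^3$. Consider the two-player game on $\mathbb R_+^2$ with payoffs
$f_j(b)=w\frac{x_j+b_j}{1+b_1+b_2}-b_j$.
\begin{enumerate}
\item[(i)] There is an equilibrium $b^*$ with $b_1^*+b_2^*\le1$ such that $b^*$ and
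the payoffs $V_j(w,x)\in[0,2]$ are Lipschitz in $x$.
\item[(ii)] At $x=x^\circ+h(1,-1,0)$ with $|h|$ small, up to errors $O(h^2)$,
\begin{align*}
\text{type A:}&\quad V_1=\tfrac35+h+\tfrac18h^+,&V_2&=\tfrac25-h-\tfrac12h^+,\\
\text{type B:}&\quad V_1=1+\tfrac32h-\tfrac34h^+,&V_2&=\tfrac12-\tfrac32h .
\end{align*}
\item[(iii)] Let $Q(b)=\sum_j[f_j(b_j^*,b_{-j})-f_j(b)]$. For each $\delta>0$
there is $C_\delta$ such that $|f_j(b)-V_j|\le\delta+C_\delta Q(b)$ for all
$x,b,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $S=1+b_1+b_2$ and $z_j=x_j+b_j$. Since $f_j$ is concave in $b_j$, the
equilibrium conditions are $z_j=\max\{x_j,S-S^2/w\}$. They reduce to
\[
\sum_{j=1}^2\max\Big\{\frac{x_j}S,\,1-\frac Sw\Big\}+\frac{x_3}S=1 .
\]
The left side is at least $1$ at $S=1$ and equals $\frac12$ at $S=2$. On $[1,2]$
it has slope at most $-\frac14$ and is Lipschitz in $x$. So its root in $[1,2]$ is
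Lipschitz in $x$, and so are $b^*$ and $V_j$. Also $0\le V_j\le w$, because a
player can invest nothing.

(ii) Let $h\le0$. For type A the conditions hold with $S=\frac65$ and
$z_1=z_2=\frac25$, which gives $V_j=\frac15+x_j$. For type B they hold with $b=0$,
which gives $V_j=wx_j$. For $h\ge0$ and both types, they hold with $b_1=0$ and
$S=\sqrt{w(1-x_2)}$, which gives $V_1=wx_1/S$ and $V_2=w+1-2S$. Here
$S=\frac65\sqrt{1+5h/4}$ for type A and $S=\sqrt{1+3h/2}$ for type B. Expanding in
$h$ gives the formulas.

(iii) Up to a constant,
\[
Q(b)=w\Big[\frac{z_1^*}{1+b_1^*+b_2}+\frac{z_2^*}{1+b_1+b_2^*}
+\frac{x_3}{1+b_1+b_2}\Big]+b_1+b_2 .
\]
At least two of $z_1^*,z_2^*,x_3$ are positive. Otherwise one of them equals $S$,
which forces $S=1$ and then $z_1^*,z_2^*\ge1-1/w>0$. Hence $Q$ is strictly convex.
Its gradient at $b^*$ is $-(\partial_1f_1,\partial_2f_2)(b^*)$, so $b^*$ minimizes
it on $\mathbb R_+^2$. Thus $Q(b)>Q(b^*)=0$ for $b\ne b^*$.

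Let $B=b_1+b_2$. We have $Q\ge B-3$ and $|f_j-V_j|\le B+2$, so $|f_j-V_j|\le6Q$
when $B\ge4$. On the compact set of pairs $(x,b)$ with $B\le4$ and
$|f_j-V_j|\ge\delta$, the function $Q$ is continuous and positive, hence bounded
away from zero. The claim follows.
\end{proof}

\begin{lemma}\label{lem:reduce}
Consider the game of any pattern in Step 1 of the proof of
Theorem~\ref{thm:hard}, with $D$ above an absolute constant. For each $\delta>0$
there is $\nu\in(0,\delta]$, depending only on $\delta$, such that
\eqref{eq:reduce} holds whenever $M\ge N/\nu$ and no player can gain more than
$\nu N$ in the second campaign after $a$. In class (a), the condition on $M$ is
void.
\end{lemma}

\begin{proof}
Let $b$ be the random second-campaign profile, and let
$\beta_j'=\beta-\one^\top a_j$ be the remaining budget. Define
$Y_j=\rho(3)^\top x_j(3)-\one^\top b_j$ in class (a), and
$Y_j=\rho(3)^\top x_j(3)-\beta_j'$ in class (b). In both classes,
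\[
W_j(a)=\sum_u\rho_u(2)x_{uj}(2)-\one^\top a_j+\E Y_j .
\]
Let $\Pi_j(b)$ be the sum over all contests of the payoffs $f_j$ of
Lemma~\ref{lem:contest}, at the actual opinions $x_\ell(2)$. Let $X_j(b_{-j})$ be
what player $j$ collects from the reserves if it invests nothing more in them,
with $X_j=0$ in class (a). Then $0\le X_j\le\sigma s_j$. A unit invested in a
reserve returns at most one, so $Y_j\le\Pi_j+X_j$.

Conversely, fix any affordable investments of player $j$ in the contests, and let
$q$ be its leftover budget. In class (a), keeping $q$ gives $Y_j=\Pi_j$. In class
(b), let it put $t=q/M$ on every reserve. On a reserve with own share $x$ and
rival investment $o$, this gains
\[
\frac{t(1+o-x)}{(1+o)(1+o+t)}\ge t(1-x-o-t).
\]
Summing over the reserves gives $Y_j\ge\Pi_j+X_j-3\beta^2/M$.

Put $\eta=(1+3\cdot200^2)\nu N$, which is at least $\nu N+3\beta^2/M$. Apply the
deviation just described, first with the contest investments unchanged and then
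with any fixed affordable contest investments $\hat b_j$. We obtain
\begin{equation}\label{eq:Y}
\E\Pi_j-\eta\le\E Y_j\le\E\Pi_j+\sigma s_j,\qquad
\E\Pi_j(\hat b_j,b_{-j})\le\E\Pi_j+\eta .
\end{equation}

Write $\mathcal V_j=\sum_\ell V_j(w_\ell,x_\ell(2))\in[0,8N]$. If
$\beta_1',\beta_2'\ge4N$, both players can afford $b^*$ in every contest. Then
\eqref{eq:Y} gives $\sum_\ell\E Q_\ell\le2\eta$, and Lemma~\ref{lem:contest}(iii)
gives
\[
|\E\Pi_j-\mathcal V_j|\le\delta N/2+2C_{\delta/8}\,\eta .
\]
Otherwise $s\ge195N$. Taking $\hat b_j=0$ shows that $-\eta\le\E\Pi_j\le8N$, so
\[
|\E\Pi_j-\mathcal V_j|\le8N+\eta\le s/24+\eta .
\]

It remains to replace $a$ by $\bar a$. Suppose that the owner of a control invests
$r$ in it and the rival invests $o$, and let $\bar r=\min\{r,1\}$. Then
\[
\Big|\frac r{1+r+o}-\frac{\bar r}{1+\bar r}\Big|\le\frac{o+r-\bar r}4 .
\]
Hence the payoff from the controls changes by at most $s/4$. The opinion of any
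individual changes, in the maximum norm, by at most the investment removed from it.
That opinion enters at most four contests, with weight $\sigma$ in each. By
Lemma~\ref{lem:contest}(i), $\mathcal V_j$ changes by $O(\sigma s)$. Altogether,
\[
|W_j(a)-F_j(\bar a)+s_j|\le\Big(\frac14+\frac1{24}+O(\sigma)\Big)s
+\frac{\delta N}2+(2+2C_{\delta/8})\eta .
\]
For large $D$ the coefficient of $s$ is at most $\frac13$. For small $\nu$ the
last term is at most $\delta N/2$.
\end{proof}

\end{document}
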